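\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\BFS}{\mathsf{B}^{\mathrm{FS}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of Fusion Closure for Benign Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Benign overfitting in linear regression is certified by three effective-rank
conditions on the input covariance. Liu and Xia recently proved that this
certificate is closed under fusion: when two input blocks satisfy it, so does
their concatenation, however the blocks are correlated. We give a simpler proof.
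The two conditions that involve a spectral cutoff hold exactly when the error of
the best low-rank approximation has a plateau, being asymptotically the same at
some rank $o(n)$ as at the sample size $n$. Low-rank approximations can be
concatenated and split, so closure follows from one chain of inequalities. The
plateau involves no threshold, so threshold invariance needs no separate
argument. The same inequalities show that the cross-covariance never affects
whether a fused input is certified.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear predictor can fit noisy training data exactly and still predict well.
For the minimum-norm interpolator, \citet{bllt} traced this behavior to the
spectrum of the input covariance. They cut the spectrum at the first index where
the effective rank of the tail reaches $bn$, for a constant threshold $b$. They
call a covariance sequence benign if its overall effective rank is $o(n)$, the
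cutoff is $o(n)$, and a second effective rank beyond the cutoff is much larger
than $n$.

Inputs are often assembled from several dependent sources. \citet{lx} studied
this situation, and they call the three conditions the full-spectrum
certificate. Their main regression theorem says that a positive-semidefinite
joint covariance is certified whenever its two diagonal blocks are. The
statement is delicate because correlation changes the eigenvectors, the
eigenvalues and the position of the cutoff, and their proof follows the spectral
tail through these changes. We therefore ask: \textit{can the certificate be
written in a form that is visibly preserved by concatenation}?

It can. Let $S_k$ be the variance left unexplained by the first $k$ principal
components. We show that the two cutoff conditions say precisely that
$S_m/S_n\to1$ for some $m=o(n)$. Suppose this holds for two blocks, at ranks
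$m_1$ and $m_2$. Compressing each block separately compresses the fused input to
rank $m_1+m_2$. No joint compression of rank $n$ can do appreciably better,
since it would also be a compression of rank at most $n$ for each block. The
fused input therefore has the same property. The remaining condition follows
from additivity of the trace.

\subsection{Related Work}

\paragraph{Closure under fusion.}
The closure theorem is due to \citet[Theorem~3 and Corollary~4]{lx}, whose proof
is the only earlier one we know. They first bound the operator and Frobenius
norms of a positive-semidefinite block matrix, using a contraction factorization
of its off-diagonal block. They compress the joint covariance to the two
marginal tail eigenspaces, transfer three tail statistics back by Poincar\'e
separation, and then pass to the true cutoff. A separate two-case argument
proves invariance under a change of threshold. Our proof transfers only the tail
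mass. It needs no block norm bounds, compression or interlacing, and no
comparison between thresholds. In a different direction, \citet{ltj} study the
effect of appending features that are uncorrelated with the existing ones.

\paragraph{Other forms of the effective-rank conditions.}
The exact location of the cutoff is known to be flexible. \citet{kzss} allow any
covariance split with a head of rank $o(n)$, and they relate this to the split
of \citet{bllt}. Working with a closed-form risk estimate, \citet{zsvs} show
that a fixed infinite spectrum overfits benignly if $k\lambda_{k+1}/S_k\to0$.
That slow-decay condition is the closest relative of the plateau that we know.
The last estimate in our proof of Lemma~\ref{lem:plateau}, which splits a sum of
squares at a later index, is the one used by \citet[Lemma~15]{lx}. Our one-line
treatment of the overall effective rank is also theirs. Both are proved below.

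\paragraph{Low-rank approximation of block matrices.}
The only matrix theorem behind our closure proof is that of \citet{ey}. We claim
no novelty for the two inequalities drawn from it in Lemma~\ref{lem:tails}. The
first is a form of the inequality of \citet{fan}. The second belongs to the
family of inequalities for partitioned matrices that begins with Aronszajn; see
\citet{tf}. Approximation of concatenated matrices is also studied for data
compression \citep{shamrai}. Our contribution is the plateau form of the
certificate, which makes these elementary facts sufficient.

\subsection{Overview of Results}

\paragraph{Closure from a plateau.}
Lemma~\ref{lem:plateau} replaces the two cutoff conditions by the plateau.
Lemma~\ref{lem:tails} compares the marginal and joint tail masses. Together they
give Theorem~\ref{thm:closure}, the closure theorem for every cross-covariance
and every threshold.

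\paragraph{The role of dependence.}
Proposition~\ref{prop:marginal} decides whether a fused covariance is certified
from the two marginal spectra alone. Corollary~\ref{cor:maps} then recovers the
forward--reverse equivalence of \citet[Theorem~6]{lx} under weaker hypotheses.
Neither result is needed for closure.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:results} states
the results, and Section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:closure} contains the entire proof of the closure theorem.
Appendix~\ref{app:further} proves the two further results.

\section{Preliminaries}
\label{sec:prelim}

We use the setting of \citet{lx}. Every statement below is deterministic.

\subsection{Notation}
Limits refer to $n\to\infty$. Matrices and their dimensions may vary with $n$,
and we usually omit this index. For $\Sigma\succeq0$, let
$\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, continued by zeros. For an
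integer $k\ge0$, put
\[
  S_k:=\sum_{j>k}\lambda_j,\qquad
  r_k:=\frac{S_k}{\lambda_{k+1}},\qquad
  R_k:=\frac{S_k^2}{\sum_{j>k}\lambda_j^2}.
\]
As in \citet{bllt}, the effective ranks $r_k$ and $R_k$ are defined only when
$\lambda_{k+1}>0$, or equivalently $S_k>0$. For $b>0$, the cutoff is
\[
  k_b:=\min\{k\ge0: S_k>0,\ r_k\ge bn\},\qquad \min\emptyset:=\infty.
\]
We write $S_k(\Sigma)$, $r_k(\Sigma)$ and so on when several matrices are
involved.

\subsection{The certificate and the fusion model}

\begin{definition}[Full-spectrum certificate]
\label{def:certificate}
Given $b>0$, we write $\Sigma\in\BFS(b)$ when the sequence $\Sigma=\Sigma_n$
satisfies
\[
  r_0=o(n),\qquad k_b=o(n),\qquad n/R_{k_b}\to0.
\]
\end{definition}

A \emph{fusion} of two covariance sequences $\Sigma_1$ and $\Sigma_2$ is any
sequence
\[
  \Sigma_J=\begin{pmatrix}\Sigma_1&C\\ C^\top&\Sigma_2\end{pmatrix}\succeq0.
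\]
The blocks may be singular and may have different sizes. No further assumption
is made on $C$.

\section{Benign Covariances under Input Fusion}
\label{sec:results}

We first remove the cutoff from the certificate, then deduce closure, and
finally examine the influence of the cross-covariance.

\subsection{The certificate as a plateau}

\begin{definition}[Plateau]
Let $m=m_n=o(n)$ be nonnegative integers. A covariance sequence has a
\emph{plateau from $m$} if $S_n>0$ for all large $n$ and $S_m/S_n\to1$. It
\emph{has a plateau} if this holds for some such $m$.
\end{definition}

\begin{lemma}[Plateau criterion]
\label{lem:plateau}
For each fixed $b>0$, a covariance sequence belongs to $\BFS(b)$ if and only if
it has a plateau and $r_0=o(n)$.
\end{lemma}

\begin{remark}
The criterion does not mention $b$, so all the classes $\BFS(b)$ coincide. This
is the threshold invariance of \citet[Lemma~2]{lx}. We write $\BFS$ for the
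common class. See Appendix~\ref{app:plateau} for the proof.
\end{remark}

\subsection{Fusion closure}

\begin{lemma}[Tail masses under fusion]
\label{lem:tails}
For every fusion and all integers $k,l\ge0$,
\[
  S_k(\Sigma_1)+S_k(\Sigma_2)\le S_k(\Sigma_J),
  \qquad
  S_{k+l}(\Sigma_J)\le S_k(\Sigma_1)+S_l(\Sigma_2).
\]
\end{lemma}

\begin{remark}
The first inequality comes from splitting a joint approximation, and the second
from concatenating two marginal ones. See Appendix~\ref{app:tails} for the
proof.
\end{remark}

\begin{theorem}[Fusion closure; \citealp{lx}]
\label{thm:closure}
Let $b,b'>0$ be fixed. If $\Sigma_1,\Sigma_2\in\BFS(b)$, then every fusion
$\Sigma_J$ belongs to $\BFS(b')$.
\end{theorem}

\begin{remark}
The range $b'<b/4$ is Theorem~3 of \citet{lx}. The case $b'=b$ is their
Corollary~4, the law $\BFS+\BFS\to\BFS$. Induction gives closure for any fixed
number of blocks. See Appendix~\ref{app:theorem} for the proof.
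\end{remark}

\subsection{Independence of the cross-covariance}

Let $\Lambda$ be the diagonal matrix with entries
$\lambda_j(\Sigma_1)+\lambda_j(\Sigma_2)$, where $j$ runs up to the larger of
the two block dimensions. The marginals need not be certified.

\begin{proposition}[The marginal spectra determine the fused state]
\label{prop:marginal}
For every fusion, $\Sigma_J\in\BFS$ if and only if $\Lambda\in\BFS$. In
particular, either all fusions of $\Sigma_1$ and $\Sigma_2$ are certified or
none is.
\end{proposition}

\begin{remark}
To test the certificate, one may thus take $C=0$. \citet{lx} do not state this
consequence, although it can also be derived from their Lemma~17 on sums and
direct sums. See Appendix~\ref{app:marginal} for the proof.
\end{remark}

\begin{corollary}[Equivalence under a map bounded below]
\label{cor:maps}
Suppose that $\Sigma_2\succeq A\Sigma_1A^\top$ and $A^\top A\succeq cI$, for
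matrices $A=A_n$ and a fixed $c>0$. Then $\Sigma_J\in\BFS$ if and only if
$\Sigma_2\in\BFS$. The same holds with the two blocks interchanged.
\end{corollary}

\begin{remark}
The first hypothesis holds when $X_2=AX_1+U$ with $U$ independent of $X_1$. For
the reverse map $B=C\Sigma_2^{-1}$, we have $\Sigma_1\succeq B\Sigma_2B^\top$,
because the difference is a Schur complement of $\Sigma_J$. Both parts of
\citet[Theorem~6]{lx} follow, without the upper bounds on $A^\top A$ and
$B^\top B$ assumed there. See Appendix~\ref{app:maps} for the proof.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The cutoff conditions of the full-spectrum certificate say that $o(n)$ principal
components leave asymptotically the same error as $n$ of them. In this form,
threshold invariance is immediate, and closure under fusion reduces to
concatenating and splitting low-rank matrices. These are statements about the
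certificate. Benignity of an individual regression task can be lost under fusion
outside the certified regime \citep[Theorem~7]{lx}, and we have not revisited
the classification results of that paper.

\appendix

\section{Proofs for the Closure Theorem}
\label{app:closure}

\subsection{The plateau criterion}
\label{app:plateau}

\begin{proof}[Proof of Lemma~\ref{lem:plateau}]
The condition $r_0=o(n)$ appears on both sides. We show that the other two
conditions in Definition~\ref{def:certificate} are equivalent to a plateau.
Throughout, $n$ is large.

Suppose that $k=k_b=o(n)$ and $n/R_k\to0$. Then $S_k>0$, and by Cauchy--Schwarz,
\[
  0\le S_k-S_n=\sum_{k<j\le n}\lambda_j
  \le\Bigl(n\sum_{j>k}\lambda_j^2\Bigr)^{1/2}
  =S_k\sqrt{n/R_k}=o(S_k).
\]
Hence there is a plateau from $k$.

Conversely, suppose there is a plateau from $m$. Choose positive
$\varepsilon=\varepsilon_n\to0$ with $S_m-S_n\le\varepsilon^2S_n$, and put
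$\ell=m+\lceil\varepsilon n\rceil=o(n)$. Then $S_\ell\ge S_n>0$. Since the
eigenvalues are nonincreasing,
\[
  \varepsilon n\,\lambda_{\ell+1}\le S_m-S_\ell\le S_m-S_n\le\varepsilon^2S_\ell .
\]
Thus $r_\ell\ge n/\varepsilon\ge bn$, and so $k:=k_b\le\ell=o(n)$. Splitting
$\sum_{j>k}\lambda_j^2$ at $\ell$, and using $S_\ell\le S_k$ and $r_k\ge bn$, we
obtain
\[
  \frac{n}{R_k}
  \le n\,\frac{\ell\lambda_{k+1}^2+\lambda_{\ell+1}S_\ell}{S_k^2}
  \le\frac{n\ell}{r_k^2}+\frac{n}{r_\ell}
  \le\frac{\ell}{b^2n}+\varepsilon\longrightarrow0. \qedhere
\]
\end{proof}

\subsection{Tail masses under fusion}
\label{app:tails}

The theorem of \citet{ey} states that, for every real matrix $G$ and every
integer $k\ge0$,\footnote{For completeness, here is the standard proof. Let
$v_j$ be an orthonormal eigenbasis of $G^\top G$, with eigenvalues $\lambda_j$,
and let $P$ be the orthogonal projector onto the row space of $M$. The numbers
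$p_j=\|Pv_j\|_2^2$ lie in $[0,1]$ and sum to at most $k$. Since $M(I-P)=0$, we
have $\|G-M\|_{\mathrm F}^2\ge\|G(I-P)\|_{\mathrm F}^2=\sum_j\lambda_j(1-p_j)\ge
S_k$. Equality holds for $M=G\sum_{j\le k}v_jv_j^\top$.}
\begin{equation}
  S_k(G^\top G)=\min_{\rank M\le k}\|G-M\|_{\mathrm F}^2 .
  \label{eq:ey}
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
Partition the columns of $G=\Sigma_J^{1/2}$ as $[\,G_1\ G_2\,]$, so that
$G_i^\top G_i=\Sigma_i$. For any $M=[\,M_1\ M_2\,]$ partitioned in the same way,
\[
  \|G-M\|_{\mathrm F}^2=\|G_1-M_1\|_{\mathrm F}^2+\|G_2-M_2\|_{\mathrm F}^2,
  \qquad
  \rank M_i\le\rank M\le\rank M_1+\rank M_2 .
\]
By \eqref{eq:ey}, taking $M$ optimal for $G$ at rank $k$ gives the first
inequality. Taking $M_1$ and $M_2$ optimal for $G_1$ and $G_2$ at ranks $k$ and
$l$ gives the second.
\end{proof}

\subsection{Fusion closure}
\label{app:theorem}

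\begin{proof}[Proof of Theorem~\ref{thm:closure}]
By Lemma~\ref{lem:plateau}, each $\Sigma_i$ has a plateau from some $m_i=o(n)$.
For large $n$ we have $m_1+m_2\le n$, and Lemma~\ref{lem:tails} gives
\[
  0<S_n(\Sigma_1)+S_n(\Sigma_2)
  \le S_n(\Sigma_J)
  \le S_{m_1+m_2}(\Sigma_J)
  \le S_{m_1}(\Sigma_1)+S_{m_2}(\Sigma_2).
\]
The ratio of the two outer sums tends to one, so $\Sigma_J$ has a plateau from
$m_1+m_2$. Also, $\tr\Sigma_J=\tr\Sigma_1+\tr\Sigma_2$ and
$\lambda_1(\Sigma_J)\ge\lambda_1(\Sigma_i)$, so
$r_0(\Sigma_J)\le r_0(\Sigma_1)+r_0(\Sigma_2)=o(n)$. Lemma~\ref{lem:plateau},
applied with threshold $b'$, gives $\Sigma_J\in\BFS(b')$.
\end{proof}

\section{Proofs for the Further Results}
\label{app:further}

\subsection{Independence of the cross-covariance}
\label{app:marginal}

\begin{proof}[Proof of Proposition~\ref{prop:marginal}]
Since $S_k(\Lambda)=S_k(\Sigma_1)+S_k(\Sigma_2)$, Lemma~\ref{lem:tails} gives
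\begin{equation}
  S_{2k}(\Sigma_J)\le S_k(\Lambda)\le S_k(\Sigma_J)\qquad(k\ge0).
  \label{eq:sandwich}
\end{equation}
The two traces agree, so the case $k=1$ yields
$\lambda_1(\Sigma_J)\le\lambda_1(\Lambda)$. We also have
$\lambda_1(\Lambda)\le2\lambda_1(\Sigma_J)$. The two values of $r_0$ therefore
agree within a factor of two, and by Lemma~\ref{lem:plateau} it remains to
compare plateaus.

If $\Lambda$ has a plateau from $m$, then for large $n$,
\[
  0<S_n(\Lambda)\le S_n(\Sigma_J)\le S_{2m}(\Sigma_J)\le S_m(\Lambda),
\]
so $\Sigma_J$ has a plateau from $2m$. If instead $\Sigma_J$ has a plateau from
$m$, then its spectrum satisfies
\[
  0\le S_n-S_{2n}\le n\lambda_n\le\frac{n}{n-m}\,(S_m-S_n)=o(S_n).
\]
Hence $S_{2n}(\Sigma_J)/S_m(\Sigma_J)\to1$. By \eqref{eq:sandwich},
\[
  S_{2n}(\Sigma_J)\le S_n(\Lambda)\le S_m(\Lambda)\le S_m(\Sigma_J),
\]
so $\Lambda$ has a plateau from $m$.
\end{proof}

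\subsection{Equivalence under a map bounded below}
\label{app:maps}

\begin{proof}[Proof of Corollary~\ref{cor:maps}]
The matrix $A\Sigma_1A^\top$ has the same nonzero eigenvalues as
$\Sigma_1^{1/2}A^\top A\Sigma_1^{1/2}\succeq c\Sigma_1$. Ordered eigenvalues are
monotone in the semidefinite order, so
$\lambda_j(\Sigma_2)\ge c\lambda_j(\Sigma_1)$. Therefore
\[
  \lambda_j(\Sigma_2)\le\lambda_j(\Lambda)\le(1+1/c)\,\lambda_j(\Sigma_2)
  \qquad(j\ge1).
\]
In particular, $S_n(\Lambda)>0$ exactly when $S_n(\Sigma_2)>0$. Both $r_0$ and
$(S_m-S_n)/S_n$, for $m\le n$, are ratios of sums of eigenvalues. Their values
for $\Lambda$ and $\Sigma_2$ thus agree within the factor $1+1/c$. By
Lemma~\ref{lem:plateau}, $\Lambda\in\BFS$ if and only if $\Sigma_2\in\BFS$, and
Proposition~\ref{prop:marginal} gives the claim. The interchanged statement
follows because $\Lambda$ is symmetric in the two blocks.
\end{proof}

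\end{document}
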